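# Neither FCC nor HCP: Optimal 3D Grids under Strong Adaptation with a Sharp Cutoff

Claude

*Autonomous unpublished manuscript*

Must the best three-dimensional grid be either FCC or HCP? Which part of the cost decides? We answer both questions for the cost function of Stella and Treves, minimized over all nonnegative firing maps of unit mean. We take an adaptation kernel made of a sharply cut off core and a weak Gaussian tail, in the limit of strong adaptation and large volume. Optimal maps then converge to close packings, whose stacking solves an explicit one-dimensional problem. Smoothness selects HCP, and the tail selects FCC. When the two compete, both can lose: each of the polytypes 9R, 15R, 21R, … is the unique optimal stacking over an interval of tail strengths, provided the tail is broad enough. The proof uses Hales's inequalities for the Kepler problem and assumes no periodicity.

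What arrangement of fields does firing rate adaptation ask for in a volume? In the model of Kropff and Treves, mature grid maps minimize a cost that penalizes roughness and prolonged firing [1]. Stella and Treves evaluated this cost in three dimensions on trial maps with face centered cubic (FCC) and hexagonal close packed (HCP) symmetry [2]. The two families were almost tied, while simulated units settled on a continuum of intermediate arrangements. One naturally reads such arrangements as unfinished versions of the two crystals. Here we ask whether an intermediate arrangement can itself be the optimum.

Earlier optimality results for 3D grids concern Fisher information and compare periodic codes [3, 4]. Mathematically, the closest work is on soft-core matter. Sütő showed that penetrable spheres at high density pile up on densest packings [5]. Aftalion, Blanc and Jerrard related a Gross–Pitaevskii energy with a step interaction to sphere packing [6]. Neither result selects a stacking, although a formal small-amplitude expansion of the latter model suggests HCP [7]. For particles, FCC has been proved optimal with a three-body potential [8], and among periodic stackings for a range of Gaussian potentials [9]. Other stackings appear in numerical studies of truncated potentials [10] and in layer models [11], but not among the minima computed for untruncated Lennard-Jones potentials [12]. Infinite sequences of layered phases are familiar from lattice spin models with a built-in axis [13]. Here we derive such a sequence from an isotropic continuum functional, in which the fields and layers must themselves emerge.

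## I. MODEL

### A. Cost Function

**Maps.** Let $\Gamma=[0,L]^3$ and $V=L^3$. A *map* is a nonnegative $\Psi\in H^1(\Gamma)$ with $\int\Psi=V$. Its cost, Eq. 14 of [2], is

$$H(\Psi)=\frac1V\int_\Gamma|\nabla\Psi|^2+\frac\gamma V\iint_{\Gamma\times\Gamma}\Psi(x)K(|x-y|)\Psi(y)\,dx\,dy. \tag{1}$$

**Kernel.** We take

$$K(r)=K_0(r)+\delta e^{-\alpha r^2},\qquad \alpha>0,\ \delta\ge0. \tag{2}$$

The core $K_0$ is bounded and measurable, with $K_0\ge1$ on $[0,1)$, $K_0=0$ on $[1,\infty)$, and $K_0(r)=1+o(r)$ at the origin. A step is one example. Another comes from Eq. 24 of [2], which with the parameters used there describes a multiple of $e^{-r^2/2}-0.81e^{-9r^2/2}$. Cut off at any radius up to $1.8$ and rescaled, this is an admissible core.

**Regime.** We fix $K_0$ and $\alpha$ and consider sequences of parameters with

$$\epsilon:=\gamma^{-1/6}\to0,\qquad \epsilon L\to\infty,\qquad \delta/\epsilon\to\lambda\in[0,\infty). \tag{3}$$

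Let $v=1/\sqrt2$, the volume per site of a close packing of unit spacing. We define the rescaled cost $F$ by

$$H=\gamma v\,(1+\epsilon F).$$

### B. Close Packings

**Stackings.** A close packing consists of unit triangular layers, a distance $\sqrt{2/3}$ apart, each in one of three lateral positions A, B, C. We identify these letters with the cube roots of unity. A *stacking* is then a sequence $(z_n)_{n\in\mathbb Z}$ of letters with $z_{n+1}\ne z_n$. Layer $n$ has type h if $z_{n-1}=z_{n+1}$, and type c otherwise.

In HCP every layer has type h. For odd $M$, let $R_M$ be the stacking in which exactly every $M$-th layer has type c. It is unique up to shifts and relabeling, and it satisfies

$$z_{n+M}=e^{\pm2\pi i/3}z_n. \tag{4}$$

Thus $R_1$ is FCC, $R_3=\mathrm{ABABCBCAC}\ldots$ is the polytype 9R, $R_5$ is 15R, and so on.

A *stacking law* $\mu$ is a shift-invariant probability measure on stackings. Let $p(\mu)$ be the probability that layer 0 has type h. Let $\Theta(\mu)$ be the expectation of $\sum_y e^{-\alpha|x-y|^2}$, where $x$ is a site of layer 0 and $y$ runs over the packing.

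**Room for a field.** The torsional rigidity of a bounded open convex set $P$ is

$$T(P)=\max_{0\ne u\in H_0^1(P)}\frac{(\int u)^2}{\int|\nabla u|^2}.$$

The maximizers are the multiples of the torsion function, which solves $-\Delta u=1$. Note that $T(sP)=s^5T(P)$.

Let $\mathcal N_\tau$ be the twelve unit bond vectors at a site of type $\tau\in\{\mathrm h,\mathrm c\}$. For $t=(t_e)_{e\in\mathcal N_\tau}$, put

$$P_\tau(t)=\{y:\ y\cdot e<t_e\text{ for all }e\in\mathcal N_\tau\},\qquad \phi_\tau(t)=\frac12\sum_e t_e+\frac1{T(P_\tau(t))},$$

with $\phi_\tau=\infty$ if the polyhedron is empty. We write $(a,b)$ for the vector $t$ equal to $a$ on the six bonds within the layer and to $b$ on the other six. Then $P_{\rm c}(1,1)$ is the rhombic dodecahedron and $P_{\rm h}(1,1)$ is the trapezo-rhombic dodecahedron.

**Cost of a stacking.** Set

$$f_\tau(a)=\min_{b>0}\phi_\tau(a,b),\qquad W(p)=\min_{a>0}\,[\,pf_{\rm h}(a)+(1-p)f_{\rm c}(a)\,],$$

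$$\mathcal E(\mu)=W(p(\mu))+\lambda\,\Theta(\mu). \tag{5}$$

These minima exist because $\phi_\tau(a,b)$ diverges at the boundary of the positive quadrant and at infinity. The functional $\mathcal E$ is weakly continuous, so it too has a minimum.

## II. RESULTS

### A. Optimal maps are close packings

**Theorem 1.** *For the kernel (2) in the regime (3), $\inf_\Psi F\to\min_\mu\mathcal E$.*

*Take any maps with $F(\Psi)\to\min\mathcal E$, and let $o$ be uniformly distributed in $\Gamma$. The random measures $\Psi(o+x)\,dx$ are tight in the vague topology. Every limit puts mass $v$ at each site of a stationary random close packing $\mathcal B$, and no mass elsewhere. The stacking law of almost every ergodic component of $\mathcal B$ minimizes $\mathcal E$.*

The proof occupies Methods IV A–D. It also shows that a typical field, magnified by $1/\epsilon$, converges along subsequences to a multiple of the torsion function of a polyhedron $P_\tau(t)$.

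### B. Smoothness favors HCP

**Proposition 2.** *The functions $\phi_\tau$ are convex, and $T(P_{\rm h}(a,b))>T(P_{\rm c}(a,b))$ for all $a,b>0$. There are constants $\kappa_1,\kappa_2>0$ such that*

$$\kappa_1(p'-p)\le W(p)-W(p')\le\kappa_2(p'-p)\qquad(0\le p\le p'\le1). \tag{6}$$

*Proof.* By Borell's theorem, $T^{1/5}$ is concave under Minkowski combinations of convex bodies [14]. We also have $P_\tau(st+(1-s)t')\supset sP_\tau(t)+(1-s)P_\tau(t')$. Hence $T(P_\tau(t))^{1/5}$ is concave where it is positive, and $\phi_\tau$ is convex.

Take the layers horizontal, and let $\sigma$ be the reflection in the plane $y_3=0$. The two bond patterns share their nine vectors with $e_3\ge0$. The pattern $\mathcal N_{\rm c}$ is completed by inversion, and $\mathcal N_{\rm h}$ by $\sigma$.

Let $u$ be the torsion function of $P=P_{\rm c}(a,b)$. Then $\tilde u(y)=u(y_1,y_2,|y_3|)$ belongs to $H_0^1(P_{\rm h}(a,b))$. Since $u(-y)=u(y)$, the functions $u$ and $\tilde u$ have the same integral and the same Dirichlet integral. This gives the weak inequality.

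If equality held, $\tilde u$ would be a maximizer and hence smooth near the origin. So $\partial_3u$ would vanish on a disc in the plane $y_3=0$. The harmonic function $u-u\circ\sigma$ would then have zero Cauchy data, and would vanish on $P\cap\sigma P$. A torsion function is positive inside its domain and zero on the boundary, so $P=\sigma P$. This is false: the three upper bonds are facet normals of $P$, and their mirror images are not in $\mathcal N_{\rm c}$.

Thus $f_{\rm h}<f_{\rm c}$. The minimizing values of $a$ in $W(p)$ lie in one compact interval for all $p$. Take $\kappa_1$ and $\kappa_2$ to be the minimum and maximum of $f_{\rm c}-f_{\rm h}$ on it. ∎

The advantage is small. Appendix A shows that $0.967\,W(0)<W(1)<W(0)$.

### C. What lies between HCP and FCC?

We call a periodic stacking the *unique optimum* if every minimizer of $\mathcal E$ is concentrated on its shifts and relabelings. Every limit $\mathcal B$ in Theorem 1 is then almost surely congruent to that packing.

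**Theorem 3.**

*(a) For every $\alpha>0$, HCP is the unique optimum for all sufficiently small $\lambda\ge0$.*

*(b) For every $\alpha>0$, FCC is the unique optimum for all sufficiently large $\lambda$.*

*(c) For every odd $M$ there is $\alpha_M>0$ such that, whenever $\alpha<\alpha_M$, the polytype $R_M$ is the unique optimum for all $\lambda$ in a nonempty open interval.*

Since $\lambda$ is the limit of $\delta\gamma^{1/6}$, these phases can be traversed by changing $\gamma$ alone. Fix a metric for vague convergence. Call a map *$\eta$-close* to a packing if, with probability at least $1-\eta$, the measure $\Psi(o+x)\,dx$ is within $\eta$ of the measure with mass $v$ at each site of some congruent copy.

**Corollary 4.** *Given a core $K_0$, an odd $M$ and $\eta>0$, there are a single kernel (2) and an increasing list of values of $\gamma$ with the following property. In all sufficiently large cubes, the minimizers of $H$ at these values are $\eta$-close to*

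$$\mathrm{HCP},\ R_M,\ R_{M-2},\ \ldots,\ R_3,\ R_1=\mathrm{FCC},$$

*in this order.*

## III. DISCUSSION

Why do long periods appear? The core makes all close packings equally good at leading order. The kinetic term then charges for each c layer, where a field has slightly less room. A broad tail charges instead for any slowly varying imbalance among the positions A, B and C. HCP never uses one of the three, and only a c layer can change which position is left out. The polytype $R_M$ cycles through the three choices with the fewest c layers that a given rate of cycling allows.

In $R_M$ a fraction $1-1/M$ of the fields recur two layers higher. This recurrence is what the HCP score of [2] is designed to detect. An intermediate score therefore does not by itself show that optimization is incomplete.

The results have definite limits. They use the jump of the kernel, and so do not cover the untruncated difference of Gaussians. They allow a vanishing density of defects. We have not estimated $\alpha_M$, and other stackings may occur between the intervals of Theorem 3. Finally, the results concern minima of the cost and say nothing about whether learning reaches them. Recordings in flying bats show local order without a global lattice [15].

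## IV. METHODS

A *packing* is a set of points at mutual distances at least 1. It is *saturated* if no point can be added. Constants $C$ may change from line to line.

### A. Volume of an Almost Densest Packing

We use the following published results. The first two are computer assisted, and we state them in Hales's units, where the minimal distance is 2.

**(K1)** [16; Lemma 1.5 and Theorems 1.6–1.7 of the arXiv version]. Each point of a saturated packing has a decomposition star. This is an element of a compact space, and it records the nearby points. A continuous score on this space attains its maximum only when the points within distance $2.51$ of the center form the twelve-point FCC or HCP contact pattern. The mean deficit of the score is at most a constant times the excess of the volume per point over $4\sqrt2$.

**(K2)** [17, Ch. 6; see also 18]. A saturated packing partitions space, up to null sets, into Marchal cells $Z$. Put $w(r)=(2.52-r)_+/0.52$ and

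$$G(Z)=\operatorname{vol}Z-\frac{2m_1}\pi\operatorname{tsol}Z+\frac{8m_2}\pi\sum_e\operatorname{dih}(Z,e)\,w(|e|).$$

Here $\operatorname{tsol}Z$ is the total solid angle of $Z$ at packing points, and $\operatorname{dih}(Z,e)$ is its dihedral angle at an edge $e$ joining two packing points. The constants $m_1,m_2>0$ satisfy $8m_1-96m_2=4\sqrt2$. Edges with length in a certain subinterval of $[2.46,2.66]$ are called critical. Then:

- $G(Z)\ge0$ for cells without a critical edge (Lemma 6.92).
- In a periodic packing, the cells with a critical edge have nonnegative total $G$ per period (Theorem 6.93, summed over critical edges).
- $\sum_{y\ne x}w(|x-y|)\le12$ for every point $x$ (Lemma 6.95).

We also need to locate the cells. Let $(u_0,\ldots,u_3)$ be points such that the Voronoi cells of $u_0,\ldots,u_j$ meet in a face of dimension $3-j$ for each $j$. Put $\omega_0=u_0$, and let $\omega_j$ be the point of that face nearest to $\omega_{j-1}$. The convex hull of the $\omega_j$ is a Rogers simplex. Each Marchal cell lies in a union of Rogers simplices belonging to rearrangements of one such list.

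**(K3)** [17, §1.3]. A nonempty packing in which every point has the FCC or HCP contact pattern is a close packing.

We return to minimal distance 1, and write $y\sim x$ if $0<|x-y|<5/4$. A point $x$ is *$\eta$-regular* if, within distance 10 of $x$, the packing is obtained from a close packing by moving each point by at most $\eta$.

**Lemma 5.** *Let a saturated periodic packing have $N$ points in a period of volume $V'$. For all sufficiently small $\eta$,*

$$V'-vN\ \ge\ (1-C\eta)\,\frac v4\sum_{x\ \eta\text{-regular}}\ \sum_{y\sim x}(|x-y|-1), \tag{7}$$

*where $x$ runs over one period and $C$ is absolute.*

*Proof.* Work in Hales's units. Solid angles around a point add up to $4\pi$, and dihedral angles around an edge with $w>0$ add up to $2\pi$. Therefore

$$V'-4\sqrt2N=\sum_ZG(Z)+8m_2\sum_x\Big(12-\sum_{y\ne x}w(|x-y|)\Big). \tag{8}$$

A close packing tiles space by regular tetrahedra and octahedra, with two of each around every bond. Near a regular point this tiling persists in slightly deformed form. We claim that each deformed tile is a union of Marchal cells.

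The Voronoi vertex $\omega_3$ of a list is near the center of a tile $Y$, and $u_0,\ldots,u_3$ are vertices of $Y$. If $u_0,\ldots,u_j$ span an edge or a face of $Y$, then $\omega_j$ is its midpoint or circumcenter. Otherwise, for $j=1,2$, they include two opposite vertices of an octahedron. Before the deformation, the Voronoi cells of those two vertices meet only at the center, so $\omega_j$ is near the center. In every case $\omega_j\in Y$. Rearranging the list does not change $\omega_3$, and hence does not change $Y$. This proves the claim.

The cells in $Y$ have edge lengths near $2$ or $2\sqrt2$. So no edge is critical, and $w$ vanishes on diagonals. The total $G(Y)$ of these cells is therefore nonnegative, and is given by the formula for $G$ applied to $Y$ itself.

Both regular solids are infinitesimally rigid, so $G(Y)$ is a smooth function of the 6 or 12 edge lengths. It vanishes at the regular solids, by (8) applied to FCC. There, by symmetry, all its partial derivatives have a common value $c_Y\in\{c_{\rm tet},c_{\rm oct}\}$. Since $0\le|e|-2\le C\eta$,

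$$G(Y)\ge(c_Y-C\eta)_+\sum_{e\subset Y}(|e|-2).$$

In (8), keep the tiles that have a regular vertex, and the point terms of the regular points and their neighbors. By (K2), the discarded terms have nonnegative sum. Each bond with a regular endpoint contributes at least $(c-C\eta)(|e|-2)$, where $c=2c_{\rm tet}+2c_{\rm oct}+16m_2/0.52$.

To find $c$, apply (8) to a slightly dilated FCC packing. In our units, stretching its $6N$ bonds by $s$ adds volume $3vNs+O(s^2)$. The coefficient per bond is thus $v/2$. Each bond appears at most twice in (7), which proves the lemma. ∎

### B. From a Map to a Packing

Write $\Psi(S)=\int_{S\cap\Gamma}\Psi$. Let $I(S,S')$ be the integral of $\Psi(x)\Psi(y)$ over pairs $(x,y)\in S\times S'$ with $|x-y|<1$, and put $A=I(\Gamma,\Gamma)/V$. Since $K_0\ge1$ on $[0,1)$, the core contributes at least $(A/v-1)/\epsilon$ to $F$. The other two terms of $H$ contribute nonnegative amounts.

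For a point $x$ of a packing $X$, define its *cage*

$$U_x=\{y:\ |y-x|<1,\ \ |y-x'|\ge1\text{ for all }x'\in X\setminus\{x\}\}.$$

**Lemma 6.** *Suppose that $F(\Psi)\le C$ in the regime (3). There is a saturated $(L+1)\mathbb Z^3$-periodic packing $X$, with $N$ points per period of volume $V'=(L+1)^3$, such that*

$$0\le(V'-vN)/V\le A/v-1+o(\epsilon)\le C\epsilon, \tag{9}$$

$$\Psi\Big(\Gamma\setminus\bigcup_xU_x\Big)+\sum_x(\Psi(U_x)-v)^2+\sum_{x\ne x'}I(U_x,U_{x'})=o(V). \tag{10}$$

*Points and cages are counted on the torus of side $L+1$.*

*Proof.* We use a continuum form of the random-order proof of Turán's theorem [19], which is Matérn's hard-core thinning [20]. Put $m(x)=\Psi(B(x,1))$. Take a Poisson process on $\Gamma\times(0,\infty)$ with intensity $\Psi(x)\,dx\,dt$. Keep a point if no point with smaller $t$ lies at distance less than 1.

The kept points form a packing $X_0$ with intensity $\Psi\int_0^\infty e^{-tm}dt=\Psi/m$. Hence $\mathbb E\sum_{X_0}m=V$ and $\mathbb E\sum_{X_0}m^2=AV$. Some realization, with $N_0$ points, therefore has $\sum_{X_0}(2vm-m^2)\ge(2v-A)V$. Equivalently,

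$$v(V-vN_0)+\sum_{X_0}(m-v)^2\le(A-v)V\le C\epsilon V. \tag{11}$$

Saturate $X_0$ on the torus to obtain $X$. We have $vN_0\le vN\le V'=V(1+o(\epsilon))$ by (7). So (11) gives (9), as well as $N-N_0=O(\epsilon V)$ and $\sum_{X_0}m=V+o(V)$.

The unit balls around the added points have bounded overlap, and are covered by $O(\epsilon V)$ grid cubes $Q$ of side $1/2$. Since $\sum\Psi(Q)^2\le AV$, the Cauchy–Schwarz inequality bounds their total mass by $O(\sqrt\epsilon\,V)$.

Let $n(y)$ count the points of $X$ at distance less than 1 from $y$. Saturation gives $n\ge1$, and we have just shown that $\int n\Psi=V+o(V)$. Thus the set $\{n=1\}$, which is the disjoint union of the cages, has mass $V-o(V)$. Finally,

$$\sum_x\Psi(U_x)^2+\sum_{x\ne x'}I(U_x,U_{x'})\le AV+o(V). \tag{12}$$

To see this, note that $I(U_x,U_x)=\Psi(U_x)^2$ whenever the cage has diameter less than 1. By (9) and (K1), all but $o(V)$ points have twelve neighbors forming a pattern $o(1)$-close to a rotated $\mathcal N_{\rm c}$ or $\mathcal N_{\rm h}$. Both patterns have angular covering radius $45^\circ$. If $x$ is such a point and $y\in U_x$ has $|y-x|=s<1$, some neighbor at distance $l$ from $x$ therefore gives $1\le l^2-1.4s+s^2\le l^2-0.4s$. Thus

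$$U_x\subset\overline B\Big(x,\ \tfrac52\max_{x'\sim x}(|x-x'|^2-1)\Big), \tag{13}$$

and these cages are small.

The exceptional points of $X_0$ contribute at most $\sum m^2=o(V)$ to $\sum\Psi(U_x)^2$, by (11). For the added points we need $\sum\Psi(U_x)^2=o(V)$. If this sum is $S$, then by bounded overlap the cubes $Q$ above can be replaced by their intersections $Q'$ with the added cages, and $\sum\Psi(Q')^2\ge S/C$. We arrange that this last sum is small when choosing the realization, as follows.

Call a grid cube *heavy* if $\Psi(Q)>2v$. On a heavy cube $m\ge\Psi(Q)>2v$, so $m\le4(m-v)^2/m$. Hence

$$\sum_{Q\text{ heavy}}\Psi(Q)^2\le4\int\Psi\,\frac{(m-v)^2}m=4\,\mathbb E\sum_{X_0}(m-v)^2=O(\epsilon V).$$

The last step uses that the first inequality of (11) is an equality in expectation, and that $vN_0\le V'$ always. The other cubes in the cover contribute at most $4v^2$ each, and there are $O(\epsilon V)$ of them. So $S=O(\epsilon V)$ for every realization satisfying (11), and (12) follows. Expanding the squares in (10) and using (12), $A\le v+o(1)$ and $vN\le V'$ completes the proof. ∎

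### C. Lower Bound

**The local limit.** Let $F(\Psi)$ be bounded above, and take $X$ from Lemma 6. Attach to its bonds and points the marks

$$g_{xy}=\frac{|x-y|-1}{\epsilon},\qquad k_x=\epsilon^5\int_{B(x,1/2)\cap\Gamma}|\nabla\Psi|^2,$$

and the measure $\rho_x$, the image of $\Psi|_{U_x}$ under $y\mapsto(y-x)/\epsilon$. We let $g$ and $k$ take values in $[0,\infty]$, and regard $\rho_x$ as a measure on the one-point compactification of $\mathbb R^3$.

Seen from $o$, the marked packings are tight. Along a subsequence they converge in law to a stationary marked packing $\mathcal B$ of intensity $1/v$. By Skorokhod's theorem we may assume almost sure convergence. We may also assume that the local contributions to (10) tend to zero almost surely.

By (9), (K1) and (K3), $\mathcal B$ is almost surely a close packing. In particular, for every $\eta$, each of its sites is a limit of $\eta$-regular points. Write $\langle\cdot\rangle$ for the average per site, that is, the Palm expectation.

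By (7), (9) and Fatou's lemma, the core contributes at least $\frac14\langle\sum_{y\sim x}g_{xy}\rangle$ to $\liminf F$. The kinetic term contributes at least $\langle k_x\rangle/v^2$. Thus $g$ and $k$ are integrable. By (13) and (10), the cages shrink to points and their masses tend to $v$. This gives the convergence of measures in Theorem 1. Applying Fatou's lemma to the tail as well, we obtain

$$\liminf F\ge\Big\langle\frac14\sum_{y\sim x}g_{xy}+\frac{k_x}{v^2}+\lambda\sum_{y\in\mathcal B}e^{-\alpha|x-y|^2}\Big\rangle. \tag{14}$$

**Each field lies in a polyhedron.** By (13), the limit $\rho_x$ is supported in $|y|\le5\max_{x'\sim x}g_{xx'}$. The set $B(x,1/2)\setminus U_x$ meets no cage, so its mass tends to zero. Hence $\epsilon^3\Psi(x+\epsilon y)\,dy\to\rho_x$. On $|y|<1/(2\epsilon)$, the Dirichlet integral of this rescaled function is exactly $k_x$. Therefore $\rho_x$ has a density $u_x\in H^1(\mathbb R^3)$ with $\int u_x=v$ and $\int|\nabla u_x|^2\le k_x$.

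Let $s_{x,e}$ be the maximum of $y\cdot e$ on the support of $\rho_x$. Consider a bond of $\mathcal B$ from $x$ to $x'=x+e$. Before the limit, points with rescaled coordinates $y$ and $y'$ in the two cages are at distance

$$1+\epsilon\,\big(g_{xx'}+(y'-y)\cdot e\big)+o(\epsilon).$$

Since $I(U_x,U_{x'})\to0$, it follows that $s_{x,e}+s_{x',-e}\le g_{xx'}$. Define

$$t_{x,e}=\tfrac12\,(g_{xx'}+s_{x,e}-s_{x',-e}).$$

These variables are integrable, and satisfy $t_{x,e}\ge s_{x,e}$ and $t_{x,e}+t_{x',-e}=g_{xx'}$. If $x$ has type $\tau$, then $u_x\in H_0^1(P_\tau(t_x))$, so

$$k_x\ge\int|\nabla u_x|^2\ge v^2/T(P_\tau(t_x)). \tag{15}$$

Stationarity gives $\langle\sum_yg_{xy}\rangle=2\langle\sum_et_{x,e}\rangle$. The first two terms of (14) thus add up to at least $\langle\phi_\tau(t_x)\rangle$.

**All layers share one spacing.** Before the limit, the dihedral angles of the four tiles around a bond add up to $2\pi$. Their first variations, which are linear in the $g$'s, therefore add up to zero. This is the flatness condition of Regge calculus [21].

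Pass to an ergodic component. The layer lattice can then be taken nonrandom; for FCC, fix one of the four choices. Replace $t$ and $g$ by their conditional expectations given the unmarked packing. All linear relations persist, and $\langle\phi_\tau(t_x)\rangle$ does not increase, by Jensen's inequality. Translations by the layer lattice fix the packing and preserve the joint law. So the new $t_{x,e}$ depends only on $e$ and on the layer of $x$.

Let $a_n$ and $b_n$ be its means over the six in-layer bonds and the six other bonds at a site of layer $n$. The mean of $g$ over the edges of any triangle of that layer is $2a_n\ge0$. Let $g_n'$ be its mean over the three bond directions joining layers $n$ and $n+1$.

Sum the variations of the dihedral angles *above* the layer over the three classes of bonds in layer $n$. These are the base angles of one tetrahedron and one octahedron. By the symmetry of these solids about the vertical axis, the sum is $c_1a_n+c_2g_n'+c_3a_{n+1}$, with absolute constants $c_i$.

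Any data with $a_n=a_{n+1}$ can be realized by two flat layers, for which the sum is zero. Hence $c_2=0$ and $c_1=-c_3$. To see that $c_3\ne0$, fix the base and lateral edges of the octahedron. If its base dihedral angles equal $\vartheta$, its top vertices are at distance $\frac1{2\sqrt3}-\frac{\sqrt3}2\cos\vartheta$ from the axis. Enlarging the top triangle therefore changes $\vartheta$ to first order.

Adding the angles below the layer gives

$$a_{n+1}-2a_n+a_{n-1}=0.$$

A nonnegative affine sequence on $\mathbb Z$ is constant. So $a_n=a$, and $a$ is nonrandom by ergodicity.

The symmetries of $\mathcal N_\tau$ that preserve the layer act transitively on each of the two sets of six bonds. Convexity then gives $\phi_\tau(t_x)\ge\phi_\tau(a,b_n)\ge f_\tau(a)$. All layers have the same density, so the stacking read from a typical site, randomly labeled, has a shift-invariant law $\mu$. We conclude that $\langle\phi_\tau(t_x)\rangle\ge W(p(\mu))$ in each component. Hence

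$$\liminf F\ \ge\ \text{the average of }\mathcal E(\mu)\text{ over the ergodic components}. \tag{16}$$

### D. Upper Bound

Periodic laws are weakly dense among stacking laws, since long typical blocks can be joined by inserting at most one letter. It therefore suffices to treat a periodic stacking, with law $\mu$.

Choose $a,b_{\rm h},b_{\rm c}$ attaining $W(p(\mu))$, and let $b_n$ be $b_{\rm h}$ or $b_{\rm c}$ according to the type of layer $n$. Build flat layers of spacing $1+2\epsilon a$, with bonds of length $1+\epsilon(b_n+b_{n+1})$ between layers $n$ and $n+1$.

A slab with in-layer spacing $s$ and interlayer bond length $l$ has volume $\frac{\sqrt3}2s^2\sqrt{l^2-s^2/3}$ per site. The number $N$ of sites in $\Gamma$ at distance at least 1 from its boundary therefore satisfies

$$V/N=v\,\big(1+3\epsilon(a+\bar b)+o(\epsilon)\big),$$

where $\bar b$ is the mean of the $b_n$.

At each such site $x$, of type $\tau$, place the field $(V/N)\,\epsilon^{-3}u_\tau((\cdot-x)/\epsilon)$. Here $u_\tau\ge0$ is smooth, has integral 1 and has compact support in the suitably oriented $P_\tau(a,b_\tau)$. We choose it with Dirichlet integral at most $1/T(P_\tau(a,b_\tau))+\eta$.

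Projection on the bonds shows that, for small $\epsilon$, distinct fields are at least 1 apart. The core thus contributes $(V/N)(1+o(\epsilon))$ to $H/\gamma$. The kinetic term contributes $\epsilon v(1+o(1))$ times the mean Dirichlet integral of the $u_\tau$. The tail contributes $\delta v(\Theta(\mu)+o(1))$. Altogether, $\limsup F\le\mathcal E(\mu)+\eta$.

Together with (16), this proves Theorem 1. When $F\to\min\mathcal E$, equality holds almost surely in (15), which identifies the shape of the fields. ∎

### E. Stackings with a Spectral Gap

For $0<\theta<\pi$, let $\mathcal S(\theta)$ be the set of stackings whose Fourier transform, a distribution on the circle, vanishes on $(-\theta,\theta)$. Put $\theta_M=2\pi/(3M)$. By (4), $R_M\in\mathcal S(\theta_M)$.

The first lemma is a form of Szegő's theorem on finitely valued sequences [22, 23]. The second is a count of Sturm–Hurwitz type, together with its equality case.

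**Lemma 7.** *The set $\mathcal S(\theta)$ is finite, and its elements are periodic.*

*Proof.* The arc $\{e^{i\vartheta}:\theta/2\le|\vartheta|\le\pi\}$ has capacity less than 1. So some monic polynomial $\Pi$ has $|\Pi|<1$ on it. Let $\chi$ be smooth, supported in this arc and equal to 1 near $\{|\vartheta|\ge\theta\}$. Then $\|\chi\Pi^j\|_{C^2}\to0$.

Hence, for one large $j$, applying $\Pi^j$ of the shift to any $z\in\mathcal S(\theta)$ gives a sequence bounded by $1/2$. The letters are $\sqrt3$ apart, so each letter is determined by the preceding $j\deg\Pi$ letters. A two-sided sequence obeying such a rule has period at most $3^{j\deg\Pi}$. ∎

**Lemma 8.** *For odd $M$, every $z\in\mathcal S(\theta_M)$ has a density of c layers at least $1/M$. Equality holds only for $R_M$.*

*Proof.* Let $q=3Mr$ be a period of $z$. Its discrete Fourier coefficients of index $|j|<r$ vanish. Let $\zeta_n=-(z_n+z_{n+1})$ be the letter missing from layers $n$ and $n+1$. Layer $n$ has type c exactly when $\zeta_n\ne\zeta_{n-1}$.

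For a letter $\xi$, the indicator of $\{\zeta_n=\xi\}$ is $\frac13(1+2\operatorname{Re}\bar\xi\zeta_n)$. It has mean $1/3$, and its coefficients of index $0<|j|<r$ vanish. Suppose it has $s\ge1$ runs of ones per period. Let $x_1,\ldots,x_s$ and $y_1,\ldots,y_s$ be the values of $e^{2\pi in/q}$ at its upward and downward jumps. These two sets are disjoint, and

$$\sum_ix_i^j=\sum_iy_i^j\qquad(0<j<r).$$

By Newton's identities, their elementary symmetric functions $e_j$ agree for $j<r$. If $s<r$, the two sets would coincide. Hence $s\ge r$. Every c layer starts a run of exactly one letter, so there are at least $3r=q/M$ c layers per period.

Equality forces $s=r$ for each letter, and then $e_r(x)\ne e_r(y)$. For $r$ numbers of modulus one, $e_{r-j}=e_r\overline{e_j}$. Comparing this identity for $x$ and $y$ gives $e_j=0$ for $0<j<r$. Both sets are therefore regular $r$-gons. So the indicator has period $3M$ with one run per period, and that run has length $M$. Consecutive c layers are exactly $M$ apart. ∎

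### F. Minimizing the Stacking Cost

**Spectral form.** Associate with $\mu$ the even probability measure $\nu$ on the circle defined by $\int\cos n\theta\,d\nu=\mathbb E\operatorname{Re}z_n\bar z_0$. Then $\Pr(z_n=z_0)=\frac13(1+2\int\cos n\theta\,d\nu)$.

Let $S_0$ and $S_1$ be the sums of $e^{-\alpha|y|^2}$ over the triangular lattice and over its translate by the center of a triangle. Poisson summation gives $S_0>S_1$. Put $\beta=2\alpha/3$ and $\Lambda=\frac23(S_0-S_1)\lambda$. Summing layer by layer, we find

$$\mathcal E(\mu)=\text{const}+W(p)+\Lambda\int J\,d\nu,\qquad J(\theta)=\sum_{n\in\mathbb Z}e^{-\beta n^2}\cos n\theta.$$

We use the two classical formulas

$$J(\theta)=\sqrt{\frac\pi\beta}\sum_{j\in\mathbb Z}e^{-(\theta+2\pi j)^2/4\beta}=\prod_{m\ge1}(1-e^{-2m\beta})\big(1+2e^{-(2m-1)\beta}\cos\theta+e^{-(4m-2)\beta}\big). \tag{17}$$

Each factor is a positive, increasing, affine function of $\cos\theta$. So $J$ is positive, increasing and uniformly convex as a function of $\cos\theta$.

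**Proof of Theorem 3(a).** Layers $0,\ldots,n$ all have type h, except with probability at most $(n+1)(1-p)$. Hence $\Theta(\mu)\ge\Theta(\mathrm{HCP})-C(1-p)$. By (6),

$$\mathcal E(\mu)-\mathcal E(\mathrm{HCP})\ge(\kappa_1-C\lambda)(1-p).\qquad∎$$

**Proof of Theorem 3(b).** Every stacking law satisfies $\int\cos\theta\,d\nu=-1/2$, and

$$\int(1+2\cos\theta)^2d\nu=\mathbb E|z_{-1}+z_0+z_1|^2=3p.$$

Uniform convexity gives $\int J\,d\nu\ge J(2\pi/3)+cp$ with $c>0$ (compare [9]). So $\mathcal E(\mu)-\mathcal E(\mathrm{FCC})\ge(c\Lambda-\kappa_2)p$. ∎

**Proof of Theorem 3(c).** Constants now depend on $M$ only. The finite set $\mathcal S(\theta_M/2)$ involves finitely many frequencies. We can thus choose $\theta_*\in(\theta_M/2,\theta_M)$ with $\mathcal S(\theta_*)=\mathcal S(\theta_M)=:\mathcal S$. Let $q$ be a common period of its elements, divisible by $3M$.

For a stacking law $\mu$, define three quantities:

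- $\ell=\nu((-\theta_*,\theta_*))$;
- $d$, the probability that $(z_0,\ldots,z_{q+1})$ is not a block of a copy of $R_M$;
- $d'\le d$, the probability that it is not a block of any element of $\mathcal S$.

First we show that $d'\le C\ell$. Take a real, even, summable sequence $\varphi$ whose transform is smooth, positive on $(-\theta_*,\theta_*)$ and zero elsewhere. The function $z\mapsto\sum_n2^{-|n|}|(\varphi*z)_n|^2$ is continuous and can vanish only on $\mathcal S$. It thus has a positive minimum on the compact event defining $d'$. Its expectation is $3\int|\hat\varphi|^2d\nu\le C\ell$, which gives the bound.

Next, count the c layers among layers $1,\ldots,q$. By Lemma 8,

$$q(1-p)\ge(1-d)\frac qM+(d-d')\Big(\frac qM+1\Big).$$

With $p_M=1-1/M$, this gives $p_M-p\ge d/q-C\ell$. By (6),

$$W(p)-W(p_M)\ge\kappa_1d/q-C\ell. \tag{18}$$

It remains to bound the tail. Let $\nu_M$ be the spectral measure of $R_M$, and let $n\ge0$. Except with probability at most $(n+q)d$, the blocks starting at $0,\ldots,n+q-1$ all come from copies of $R_M$. Consecutive blocks overlap by more than a period, so they come from the same copy. Averaging $\operatorname{Re}z_{i+n}\bar z_i$ over $0\le i<q$ gives

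$$\Big|\int\cos n\theta\,d(\nu-\nu_M)\Big|\le2(n+q)d. \tag{19}$$

Fix $\theta'\in(\theta_*,\theta_M)$ and a smooth even cutoff $0\le\chi\le1$, equal to 0 for $|\theta|\le\theta'$ and to 1 for $|\theta|\ge\theta_M$. Then $\chi=1$ on the support of $\nu_M$. Since $J$ decreases on $[0,\pi]$, expanding $\chi J$ in a Fourier series and using (19) yields

$$\int J\,d\nu\ge J(\theta_*)\,\ell+\int\chi J\,d\nu\ge J(\theta_*)\,\ell+\int J\,d\nu_M-C\|\chi J\|_{C^3}\,d.$$

Combined with (18), this becomes

$$\mathcal E(\mu)-\mathcal E(R_M)\ge\Big(\frac{\kappa_1}q-C\Lambda\|\chi J\|_{C^3}\Big)d+\big(\Lambda J(\theta_*)-C\big)\ell. \tag{20}$$

By the first formula in (17), for $\beta\le1$,

$$\frac{\|\chi J\|_{C^3}}{J(\theta_*)}\le C\beta^{-3}e^{-(\theta'^2-\theta_*^2)/4\beta},$$

which tends to zero with $\beta$. For all small $\alpha$, both brackets in (20) are therefore positive on a nonempty open interval of values of $\Lambda$. On that interval every minimizer has $d=0$, and so is concentrated on copies of $R_M$. ∎

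**Proof of Corollary 4.** Fix $\alpha<\min(\alpha_1,\alpha_3,\ldots,\alpha_M)$. For each listed stacking, choose $\lambda_i>0$ at which it is the unique optimum. Comparing the optimality inequalities at two values of $\lambda$ shows that the optimal $\Theta$ is nonincreasing in $\lambda$, and that the optimal $W$ is nondecreasing. By (6), the optimal $p$ is nonincreasing. So the $\lambda_i$ increase in the stated order.

Put $\gamma_i=(\lambda_i/\delta)^6$. If $\eta$-closeness failed for arbitrarily small $\delta$ with some $L\ge\delta^{-2}$, we would have a sequence in the regime (3) contradicting Theorem 1. Any sufficiently small $\delta$ therefore works. ∎

## Appendix A: Size of the HCP Advantage

The minimum of $6s+s^{-5}/T$ over $s>0$ is an absolute constant times $T^{-1/6}$. Hence

$$\frac{W(1)}{W(0)}\ge\left(\frac{T(P_{\rm c}(1,1))}{\max_{a+b=2}T(P_{\rm h}(a,b))}\right)^{1/6}.$$

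The polyhedron $P_{\rm c}(1,1)$ has volume $4\sqrt2$. The test function $1-(\max_e y\cdot e)^2$ shows that the numerator is at least $4\sqrt2/15$.

For $b\ge2a/3$, the volume of $P_{\rm h}(a,b)$ is $6\sqrt2\,a^2(b-a/3)$. On the line $a+b=2$ it is stationary at $a=1$. By the Brunn–Minkowski inequality, its maximum on that line is therefore $4\sqrt2$.

Saint-Venant's inequality states that $T(P)\le|P|R^2/15$, where $R$ is the radius of the ball of equal volume [24]. For volume $4\sqrt2$ we have $R^3=\sqrt{18}/\pi$. Thus

$$W(1)/W(0)\ge(\pi/\sqrt{18})^{1/9}>0.967.$$
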